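\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tg}{\widetilde{\nabla}f}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Optimal Stopping Rules for the Gradient Method with Additive Noise of Known or Unknown Level under the Polyak--\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of an $L$-smooth, possibly non-convex function that satisfies the Polyak--\L{}ojasiewicz condition with constant $\mu$. Only a gradient with an error of norm at most $\Delta$ is available. Stonyakin, Kuruzov and Polyak showed that an early stopped gradient method reaches the accuracy $7\Delta^2/\mu$ within distance $O(\sqrt{L/\mu}\,R)$ of the starting point, where $R=\sqrt{2(f(x_0)-f^*)/\mu}$. We find the exact trade-off between accuracy and distance. For the accuracy $A\Delta^2/\mu$ with $1/2<A\le2$, the infimum of the distances that deterministic methods with dimension-free complexity can guarantee uniformly in $L$ is $R+E_1(A)\Delta/\mu$. Here $E_1$ is an explicit function with values in $[0,1+\ln2)$. If the noise level is unknown, the answer for $1/2<A\le1$ is $R+(b-\ln b)\Delta/\mu$, where $b=\sqrt{2A-1}$. Both values are approached by the constant-step gradient method with new stopping rules, and the second rule uses neither $\Delta$ nor function values. If $\mu$ is unknown, a bounded distance forces $A\ge2$. If both $\mu$ and $\Delta$ are unknown, it cannot be guaranteed for any $A$.

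\medskip\noindent\textbf{Keywords:} Non-convex Optimization $\cdot$ Polyak--\L{}ojasiewicz Condition $\cdot$ Inexact Gradient $\cdot$ Stopping Rule $\cdot$ Lower Bounds

\medskip\noindent\textbf{Mathematics Subject Classification:} 90C26 $\cdot$ 90C60 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

When a minimization problem has many solutions, as is typical for over-parametrized models, it matters which approximate solution a method returns. The starting point often carries prior information, and one would like to stay near it. For the gradient method this question is usually studied under two assumptions on a function $f:\mathbb{R}^n\to\mathbb{R}$ with minimal value $f^*$. These are $L$-smoothness in the Euclidean norm,
\begin{equation}\label{smooth}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\forall x,y\in\mathbb{R}^n,
\end{equation}
and the Polyak--\L{}ojasiewicz condition (PL-condition) with a constant $0<\mu\le L$,
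\begin{equation}\label{PL}
\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)\quad\forall x\in\mathbb{R}^n.
\end{equation}
Convexity is not required. With an exact gradient the method converges linearly \cite{Polyak,Karimi}. The classical argument of \L{}ojasiewicz bounds the length of the gradient flow from $x_0$ by
$$
R=\sqrt{\frac{2(f(x_0)-f^*)}{\mu}},
$$
and the length of the discrete trajectory with the step $1/L$ by a constant multiple of $R$ (see \cite{Bolte,Gupta}).

\subsection{The statement of the problem}

Suppose now that a method sees only a vector field $\tg$ such that
\begin{equation}\label{noise}
\|\tg(x)-\nabla f(x)\|\le\Delta\quad\forall x\in\mathbb{R}^n,
\end{equation}
where $\Delta>0$. The gradient method then reaches the level $\Delta^2/(2\mu)$ in function in the limit \cite{SKP,Stich}, but its trajectory may go to infinity. Stonyakin, Kuruzov and Polyak proposed to prevent this by early stopping. Their main result is as follows.

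\begin{theorem}[{\cite[Theorem 2.3]{SKP}}]\label{old}
Let \eqref{smooth}--\eqref{noise} hold, and let $\ell=\ln\frac{\mu(f(x_0)-f^*)}{6\Delta^2}>0$. Run the gradient method with the step $1/L$ until $\|\tg(x_k)\|\le\sqrt6\Delta$, but for at most $\lceil\ell L/\mu\rceil$ steps. Then the output $\widehat x$ satisfies
\begin{equation}\label{oldbound}
f(\widehat x)-f^*\le\frac{7\Delta^2}{\mu},\qquad
\|\widehat x-x_0\|\le2\sqrt{\frac{2L}{\mu}}\,R+\frac{2\Delta}{\mu}\sqrt{1+\frac L\mu}\,\lceil\ell\rceil .
\end{equation}
\end{theorem}

Later work made the method adaptive. Kuruzov, Stonyakin and Alkousa \cite{KSA} estimate $L$ and $\Delta$ during the run from function values, and their distance bound has the form \eqref{oldbound} with additional factors. Vasin, Tyurin and Gasnikov \cite{VTG} adapt to absolute and relative errors by means of exact function values. Their theorems under the PL-condition concern the residual in function only.

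The \L{}ojasiewicz argument is known to tolerate relative errors in the gradient \cite{Absil,Khanh}. It therefore applies while $\|\tg(x_k)\|>\tau\Delta$ for a fixed $\tau>1$, and gives a distance $O(R)$ (see Proposition~\ref{nomu}). However, a threshold rule of this kind needs $\Delta$, and it cannot certify an accuracy better than $2\Delta^2/\mu$, which is four times the attainable level.

Our aim is to determine exactly how far a method has to move in order to guarantee $f(\widehat x)-f^*\le A\Delta^2/\mu$. For $A>1/2$ put $b=\sqrt{2A-1}$ and
\begin{equation}\label{E}
E_1(A)=\begin{cases}1+\ln2-b,&1/2<A\le1,\\ \ln(2/A),&1\le A\le2,\end{cases}
\qquad
E_2(A)=\begin{cases}b+\ln(1/b),&1/2<A\le1,\\ 1,&A\ge1.\end{cases}
\end{equation}
The answer depends on which parameters, besides $L$, are known.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Known & Guaranteed distance for the accuracy $A\Delta^2/\mu$ & Statement\\ \hline
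$\mu$ and $\Delta$ & infimum equal to $R+E_1(A)\Delta/\mu$ & Theorems \ref{known}, \ref{exact}\\
$\mu$ only & infimum equal to $R+E_2(A)\Delta/\mu$ & Theorems \ref{unknown}, \ref{exact}\\
$\Delta$ only & $O(R)$ for fixed $A>2$; none for $A<2$ & Proposition \ref{nomu}\\
neither & none for any $A$ & Proposition \ref{nomu}\\ \hline
\end{tabular}
\end{center}

The first two rows are the main results. Compared with Theorem~\ref{old}, the factor $\sqrt{L/\mu}$ and the logarithm $\ell$ disappear, and the constant $7$ is replaced by any number above the optimal value $1/2$. The new rules do not use $f(x_0)-f^*$, and the second one does not use $\Delta$ either. The class of methods covered by the lower bounds is defined in Section~\ref{seclower}. Section~\ref{secex} contains two examples in which the rules can be followed in closed form.

\section{The Proposed Stopping Rules and Main Theoretical Results}

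\subsection{A stopping rule for a known noise level}\label{secknown}

We consider the gradient method with a constant step-size,
\begin{equation}\label{GD}
x_{k+1}=x_k-h\tg(x_k),\qquad h=\frac{\theta}{L},
\end{equation}
where $0<\theta\le1/2$. Let us introduce the notation
$$
g_k=\|\tg(x_k)\|,\quad r_k=\sqrt{2\mu(f(x_k)-f^*)},\quad \lambda=\mu h(1-\theta),\quad q=1-\lambda,\quad \bar\Delta=\frac{\Delta}{\sqrt{1-\theta}} .
$$
Then $r_0=\mu R$, and $r_k\le\|\nabla f(x_k)\|\le g_k+\Delta$. Conditions \eqref{smooth}--\eqref{noise} give
\begin{gather*}
f(x_{k+1})\le f(x_k)-h\langle\nabla f(x_k),\tg(x_k)\rangle+\frac{h\theta}{2}g_k^2,\\
2\langle\nabla f(x_k),\tg(x_k)\rangle=\|\nabla f(x_k)\|^2+g_k^2-\|\nabla f(x_k)-\tg(x_k)\|^2\ge r_k^2+g_k^2-\Delta^2 .
\end{gather*}
Hence
\begin{equation}\label{step1}
r_{k+1}^2-\Delta^2\le(1-\mu h)(r_k^2-\Delta^2)-\lambda g_k^2 .
\end{equation}
Since $\mu h\ge\lambda$ and $\mu h\Delta^2=\lambda\bar\Delta^2$, we also have
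\begin{equation}\label{step2}
r_{k+1}^2\le qr_k^2+\lambda(\bar\Delta^2-g_k^2).
\end{equation}
This one-step computation is standard (compare \cite{SKP,PAGE}). The term $\lambda g_k^2$ vanishes for the step $1/L$ used in \cite{SKP}. It is observable, and we build the stopping rule on it.

For $j\le k$ put
$$
S_{j,k}=\lambda\sum_{i=j}^{k-1}q^{k-1-i}g_i^2 .
$$
If $r_k>\Delta$, then \eqref{step1} shows that $r_i>\Delta$ for all $i\le k$. At these indices $1-\mu h$ may be replaced by $q$ in \eqref{step1}. Therefore, whenever $r_k>\Delta$,
\begin{equation}\label{cert}
r_k^2-\Delta^2\le q^{k-j}(r_j^2-\Delta^2)-S_{j,k}\le q^{k-j}(g_j^2+2\Delta g_j)-S_{j,k}\quad\forall j\le k .
\end{equation}
Fix $A\in(1/2,2]$. \emph{We stop the method at the first $k$ such that}
\begin{equation}\label{rule1}
q^{k-j}(g_j^2+2\Delta g_j)\le S_{j,k}+b^2\Delta^2\quad\text{for some }j\le k .
\end{equation}
By \eqref{cert}, this condition implies $r_k^2\le(1+b^2)\Delta^2$, that is,
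\begin{equation}\label{acc}
f(x_k)-f^*\le\frac{A\Delta^2}{\mu}.
\end{equation}

To estimate the length of the trajectory, continue the sequence \eqref{GD} indefinitely and split it at the first index $p$ with $g_p\le r_p+\bar\Delta$. This index is used only in the analysis. For $k<p$ we have $(g_k-r_k)^2>\bar\Delta^2$, so \eqref{step2} gives $0\le r_{k+1}^2<r_k^2-2\lambda g_kr_k$. It follows that $r_k>2\lambda g_k$ and
$$
r_{k+1}\le r_k-\lambda g_k\le r_k-\lambda(r_k+\bar\Delta).
$$
Consequently,
\begin{equation}\label{phase1}
\lambda\sum_{k<m}g_k\le r_0-r_m,\qquad r_m+\bar\Delta\le q^m(r_0+\bar\Delta)\qquad\forall m\le p .
\end{equation}
In particular, $p$ is finite. After the index $p$ the function values need not decrease, and we use the following inequality instead.

\begin{lemma}\label{integral}
Let $G,Y\ge1$, and let $\psi\ge0$ be a piecewise constant function on $[1,Y]$ such that
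\begin{equation}\label{budget}
Q(y):=\int_1^y\psi^2(t)\,dt\le G^2-2G+y\quad\forall y\in[1,Y].
\end{equation}
Then for every $c\ge1$, with $K=cG$,
$$
\int_1^Y\frac{\psi(y)}{y}\,dy\le G-1+\ln c+\Lambda,\qquad
\Lambda=\begin{cases}0,&Y<K,\\[2pt] \dfrac1c+\dfrac12\left(\dfrac{Q(Y)-G^2}{K}-\dfrac KY\right),&Y\ge K.\end{cases}
$$
\end{lemma}

\begin{proof}
Let $Y\ge K$ and $\nu(y)=\min\{\max\{y,G\},K\}$. Integration by parts and \eqref{budget} give
$$
\int_1^Y\frac{\psi^2}{\nu}\,dy=\frac{Q(Y)}K+\int_G^K\frac{Q(y)}{y^2}\,dy\le\frac{Q(Y)-G^2}{K}+\frac2c+G-2+\ln c .
$$
Also $\int_1^Y\nu y^{-2}dy=G+\ln c-K/Y$. It remains to add these relations and use $2\psi/y\le\psi^2/\nu+\nu/y^2$.

If $Y<K$, extend $\psi$ by zero to $[1,K]$, which preserves \eqref{budget}, and apply the first case. The resulting value of $\Lambda$ is non-positive because $Q(K)-G^2\le K-2G$.
\end{proof}

Let $m>p$. Put
$$
y_k=q^{p-k},\qquad Y=y_m,\qquad G=1+r_p/\bar\Delta,\qquad \psi=g_k/\bar\Delta\ \text{ on }[y_k,y_{k+1})\quad(p\le k<m).
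$$
Then $g_p\le G\bar\Delta$. Since $y_{k+1}-y_k=\lambda y_{k+1}$, we have
\begin{equation}\label{dict}
\bar\Delta^2Q(Y)=YS_{p,m},\qquad \lambda\sum_{k=p}^{m-1}g_k\le\bar\Delta\int_1^Y\frac{\psi(y)}y\,dy .
\end{equation}
Multiplying \eqref{step2} by $y_{k+1}$, we get $y_{k+1}r_{k+1}^2\le y_kr_k^2+(y_{k+1}-y_k)(\bar\Delta^2-g_k^2)$. Summation yields $Q(y_k)\le(G-1)^2+y_k-1$ for $p\le k\le m$. As $Q$ is affine between these points, \eqref{budget} holds. Now \eqref{phase1}, \eqref{dict} and Lemma~\ref{integral} give
\begin{equation}\label{master}
\lambda\sum_{k<m}g_k\le r_0+\bar\Delta(\ln c+\Lambda)\quad\forall c\ge1 .
\end{equation}
No stopping rule has been used in this estimate.

Suppose that \eqref{rule1} does not hold at $k=m$. Taking $j=p$ and using \eqref{dict}, we find that
$$
Q(Y)<G^2+2G-(1-\theta)b^2Y .
$$
Thus either $\Lambda=0$, or $z=Y/K\ge1$ and
$$
\Lambda\le\frac2c-\frac{1-\theta}{2}\left(b^2z+\frac1z\right).
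$$
We choose $c$ according to the value of $A$.
\begin{enumerate}
\item If $A\le1$, take $c=2$. Since $b^2z+1/z\ge2b$ and $b\le1$, we get $\Lambda\le1-b+\theta$.
\item If $1\le A\le2$, take $c=2/A$. Since $b,z\ge1$, we have $b^2z+1/z\ge b^2+1=2A$, and so $\Lambda\le A\theta$.
\end{enumerate}
In both cases, with $E=E_1(A)$,
\begin{equation}\label{sumg}
\lambda\sum_{k<m}g_k\le r_0+(E+2\theta)\bar\Delta .
\end{equation}
For $m\le p$ this inequality follows from \eqref{phase1}.

It remains to add the step from $x_m$ to $x_{m+1}$. By \eqref{step1}, $r_m\le\max\{r_0,\Delta\}$. Smoothness gives $\|\nabla f(x_m)\|^2\le2L(f(x_m)-f^*)=(L/\mu)r_m^2$. Hence $hg_m\le\theta(r_m+\Delta)/\mu\le\theta(R+2\Delta/\mu)$, and \eqref{sumg} implies
$$
\sum_{k\le m}\|x_{k+1}-x_k\|\le\frac{R}{1-\theta}+\frac{(E+2\theta)\Delta}{(1-\theta)^{3/2}\mu}+\theta\left(R+\frac{2\Delta}\mu\right).
$$
For $\theta\le1/2$ we have $(1-\theta)^{-1}\le1+2\theta$ and $(1-\theta)^{-3/2}\le1+4\theta\le3$. So the right-hand side is at most
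\begin{equation}\label{Dtheta}
D_\theta(E):=(1+4\theta)\left(R+E\,\frac{\Delta}{\mu}\right)+8\theta\,\frac{\Delta}{\mu}.
\end{equation}

Finally, let us bound an index $m$ at which \eqref{rule1} does not hold. If $m>p$, then the choice $j=p$ and \eqref{phase1} give
$$
b^2\Delta^2<3q^{m-p}(r_p+\bar\Delta)^2\le3q^m(r_0+\bar\Delta)^2 .
$$
If $m\le p$, then $b^2\Delta^2<3\bar\Delta^2\le3q^m(r_0+\bar\Delta)^2$ by \eqref{phase1}. In both cases $m<N_*$, where
\begin{equation}\label{Nstar}
N_*=\left\lceil\frac{L}{\theta(1-\theta)\mu}\ln\frac{3(\mu R+\sqrt2\Delta)^2}{(2A-1)\Delta^2}\right\rceil .
\end{equation}
Applying these estimates to the last index before the stop, we arrive at the following result.

\begin{theorem}\label{known}
Let \eqref{smooth}--\eqref{noise} hold, $1/2<A\le2$ and $0<\theta\le1/2$. Then rule \eqref{rule1} stops method \eqref{GD} at some $N\le N_*$, and
$$
f(x_N)-f^*\le\frac{A\Delta^2}{\mu},\qquad
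\|x_N-x_0\|\le\sum_{k<N}\|x_{k+1}-x_k\|\le(1+4\theta)\left(R+E_1(A)\frac{\Delta}{\mu}\right)+8\theta\frac{\Delta}{\mu}.
$$
\end{theorem}

\begin{remark}
The method does not need to know $N_*$, and the rule stores a single number. Indeed, put $B_0=g_0^2+2\Delta g_0$ and $B_k=\min\{g_k^2+2\Delta g_k,\ qB_{k-1}-\lambda g_{k-1}^2\}$. Then \eqref{rule1} reads $B_k\le(2A-1)\Delta^2$.
\end{remark}

\subsection{A variant of the rule for an unknown noise level}

If $\Delta$ is not available, we can wait until one index $j$ satisfies \eqref{rule1} for all noise levels at once. Fix $A\in(1/2,1]$. \emph{We stop the method at the first $k$ such that}
\begin{equation}\label{rule2}
\left(q^{k-j}+\frac{q^{2(k-j)}}{b^2}\right)g_j^2\le S_{j,k}\quad\text{for some }j\le k .
\end{equation}
This test costs $O(k)$ scalar operations at the $k$-th iteration. Since
$$
2\Delta q^{k-j}g_j\le b^2\Delta^2+b^{-2}q^{2(k-j)}g_j^2,
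$$
condition \eqref{rule2} implies \eqref{rule1} for the true $\Delta$, and hence \eqref{acc}. Inequality \eqref{acc} also holds for all $k\ge N_*$ regardless of any rule, by the first inequality in \eqref{cert} with $j=0$.

Suppose that \eqref{rule2} does not hold at some $k=m>p$. Taking $j=p$ and using \eqref{dict}, we obtain
$$
Q(Y)<G^2+\frac{G^2}{b^2Y}.
$$
For $c=1/b$ this means that $Q(Y)-G^2<K^2/Y$, so that $\Lambda\le b$ in \eqref{master}. Therefore \eqref{sumg} holds with $E=\ln(1/b)+b=E_2(A)$. The case $m\le p$ and the last step are treated as in Section~\ref{secknown}. This proves the next theorem.

\begin{theorem}\label{unknown}
Let \eqref{smooth}--\eqref{noise} hold, $1/2<A\le1$ and $0<\theta\le1/2$. Run method \eqref{GD} with rule \eqref{rule2}, which does not depend on $\Delta$. Then the total length of the trajectory is at most $D_\theta(E_2(A))$, and one of the following alternatives takes place:
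\begin{enumerate}
\item the method stops at a point $x_N$ with $f(x_N)-f^*\le A\Delta^2/\mu$;
\item the method never stops, and its iterates converge to a point satisfying the same inequality.
\end{enumerate}
In both cases every generated point $x_k$ with $k\ge N_*$ satisfies \eqref{acc}.
\end{theorem}

\begin{remark}
The second alternative requires the observed gradients to decay geometrically. Indeed, if \eqref{rule2} fails at the index $k+1$, then $\lambda g_k^2\le S_{0,k+1}<(1+b^{-2})q^{k+1}g_0^2$.
\end{remark}

\begin{remark}
For $A=1$ and $\theta=1/8$, Theorem~\ref{unknown} gives
$$
f(\widehat x)-f^*\le\frac{\Delta^2}{\mu},\qquad\|\widehat x-x_0\|\le\frac32R+\frac{5\Delta}{2\mu}.
$$
Both estimates are smaller than those in \eqref{oldbound} for every $L\ge\mu$. For fixed $A$ and $\theta$ we have $N_*=O\big(\frac L\mu\ln(2+\frac{\mu R}{\Delta})\big)$, with a larger constant than in Theorem~\ref{old}. The linear dependence on $L/\mu$ is necessary in high dimension even for an exact gradient \cite{Yue}.
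\end{remark}

\subsection{Optimality of the obtained estimates}\label{seclower}

An \emph{instance} with parameters $(L,\mu,\Delta,R)$ consists of a dimension $n$, a function $f$ and a field $\tg$ satisfying \eqref{smooth}--\eqref{noise}, and a point $x_0$ with $f(x_0)-f^*=\mu R^2/2$.

A \emph{method} is any deterministic procedure that receives $n$, $x_0$, $L$ and a prescribed subset of $\{\mu,\Delta\}$, and evaluates $\tg$ at points of its choice. After $k$ evaluations it names an output $\widehat x_k$. A method that has stopped keeps its output. Neither the queries nor the outputs have to lie in the span of the observed gradients.

We call a method \emph{$A$-accurate} if it comes with a finite budget $N(L,\mu,\Delta,R)$ such that $f(\widehat x_k)-f^*\le A\Delta^2/\mu$ on every instance for all $k\ge N(L,\mu,\Delta,R)$. The budget may be arbitrarily large, but it does not depend on $n$. The \emph{drift} $\mathcal D(\mu,\Delta,R)$ of the method is the supremum of $\|\widehat x_k-x_0\|$ over all $L\ge\mu$, all instances with parameters $(L,\mu,\Delta,R)$ and all $k\ge N(L,\mu,\Delta,R)$.

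\begin{theorem}\label{exact}
Let $\mu,\Delta>0$ and $R\ge0$.
\begin{enumerate}
\item For $1/2<A\le2$, the infimum of $\mathcal D(\mu,\Delta,R)$ over $A$-accurate methods that receive $\mu$ and $\Delta$ equals $R+E_1(A)\Delta/\mu$.
\item For $A>1/2$, the infimum of $\mathcal D(\mu,\Delta,R)$ over $A$-accurate methods that receive $\mu$ but not $\Delta$ equals $R+E_2(A)\Delta/\mu$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorems~\ref{known} and~\ref{unknown} with the budget $N_*+1$ as $\theta\to0$. For $A>1$ in the second statement we use the rule with $A=1$. The lower bounds are proved in Appendix~\ref{applower}. They are realized on convex functions whose nearest minimizer is at distance exactly $R$ from $x_0$.

\begin{remark}
As $A\to1/2$, the value $E_1(A)$ tends to $1+\ln2$, whereas $E_2(A)\to\infty$. So the level $\Delta^2/(2\mu)$ can be approached with a uniformly bounded drift only when $\Delta$ is known.
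\end{remark}

\begin{remark}
The lower bounds in Theorem~\ref{exact} use large $L/\mu$ and large $n$. A slightly weaker bound holds for all $L\ge\mu$ and $n=1$. The functions $\frac\mu2x^2$ and $\frac\mu2(x-2\Delta/\mu)^2$ share the inexact gradient $\mu x-\Delta$, so the output must lie within $\sqrt{2A}\,\Delta/\mu$ of both minimizers. This familiar argument shows that $A\ge1/2$. For $x_0=-R$ it also gives $|\widehat x_k-x_0|\ge R+(2-\sqrt{2A})\Delta/\mu$ for large $k$, which is within $(\ln2)\Delta/\mu$ of the value in the first statement.
\end{remark}

\subsection{The case of an unknown constant in the PL-condition}

Rules \eqref{rule1} and \eqref{rule2} use $\mu$. The next proposition shows that their guarantees cannot be obtained without it. The proof is given in Appendix~\ref{appnomu}.

\begin{proposition}\label{nomu}
\begin{enumerate}
\item Let \eqref{smooth}--\eqref{noise} hold, and let $\tau>1$ and $\theta>0$ satisfy $\sigma=1-1/\tau-\theta/2>0$. Stop method \eqref{GD} at the first $N$ with $g_N\le\tau\Delta$. Then
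$$
N\le\frac{6L}{\theta\sigma\mu}\ln\left(1+\frac{\mu R}{\Delta}\right),\qquad f(x_N)-f^*\le\frac{(1+\tau)^2\Delta^2}{2\mu},\qquad\|x_N-x_0\|\le\frac{2R}{\sigma}.
$$
\item If an $A$-accurate method does not receive $\mu$ and its drift is finite for all $(\mu,\Delta,R)$, then $A\ge2$.
\item If an $A$-accurate method receives neither $\mu$ nor $\Delta$, then its drift is infinite for some $(\mu,\Delta,R)$.
\end{enumerate}
\end{proposition}

The first statement is an application of the classical \L{}ojasiewicz argument. For the parameters $\theta=1$, $\tau=\sqrt6$ of \cite{SKP} it gives $\|x_N-x_0\|\le22R$ with no cap on the number of steps, which removes the difficulty noted in \cite[Remark 2.4]{SKP}. The third statement is analogous to Bakushinskii's theorem \cite{Bak} that an ill-posed problem cannot be regularized in the worst case without knowledge of the noise level.

\section{Model Examples}\label{secex}

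\subsection{A degenerate quadratic form with a constant error}

Following \cite{SKP}, take $f(x)=\frac L2(x^{(1)})^2+\frac\mu2(x^{(2)})^2$ on $\mathbb{R}^3$, $x_0=0$ and $\tg=\nabla f+(0,0,\Delta)$. Without stopping, $\|x_k\|=kh\Delta\to\infty$. Here $g_k=\Delta$ and $S_{j,k}=(1-q^{k-j})\Delta^2$. Rule \eqref{rule1} stops the method when $q^k\le A/2$, and rule \eqref{rule2} stops it when $q^k\le b(\sqrt{1+b^2}-b)$. As $\theta\to0$, the corresponding distances tend to
$$
\frac\Delta\mu\ln\frac2A\qquad\text{and}\qquad\frac\Delta\mu\left(\ln\frac1b+\operatorname{arsinh}b\right).
$$
The first value equals $E_1(A)\Delta/\mu$ for $1\le A\le2$. The second differs from $E_2(A)\Delta/\mu$ by $O(b^3)\Delta/\mu$.

\subsection{A quadratic function with an undetectable error}

Take $f(x)=\frac\mu2x^2$ on $\mathbb{R}$, $x_0=-R$ and $\tg(x)=\mu x-\Delta$. The iterates increase to $\Delta/\mu$ without reaching it. The field $\tg$ is the exact gradient of a shifted quadratic function, to which Theorem~\ref{unknown} applies with an arbitrarily small noise level. So rule \eqref{rule2} could stop only at the point $\Delta/\mu$, and the second alternative of the theorem takes place. The length of the trajectory is $R+\Delta/\mu=R+E_2(1)\Delta/\mu$.

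\section{Conclusion}

For a known $\mu$, we have found the exact compromise between the accuracy of the output and its distance from the starting point, for both a known and an unknown noise level. It is approached by the gradient method with a small constant step and a rule that uses only the norms of the observed gradients. The lower bounds concern deterministic methods that are not given function values or $f(x_0)-f^*$. We have not determined the exact coefficient of $\Delta/\mu$ for a fixed ratio $L/\mu$ or a fixed dimension, nor the exact drift when only $\Delta$ is known and $A\ge2$.

\appendix

\section{The proof of the lower bounds in Theorem \ref{exact}}\label{applower}

The substitution $f\mapsto\frac{\Delta^2}{\mu}f(\mu x/\Delta)$ reduces the claim to the case $\mu=\Delta=1$. We construct two functions that a method cannot distinguish. The first has the prescribed value of $R$, and the second forces the method to move far. We write $t_+=\max\{t,0\}$.

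Fix $\delta>0$, and put $s_1=\ln(1+\delta)$ and $s_2=s_1+1$. Define functions $\gamma$ and $W$ on $\mathbb{R}$ by the table
$$
\begin{array}{c|cccc}
 & s\le0 & 0\le s\le s_1 & s_1\le s\le s_2 & s\ge s_2\\ \hline
\gamma(s) & 1-s & 1 & s_2-s & 0\\
W(s) & (1+\delta-s)^2-\delta^2 & 2(1+\delta)e^{-s}-1 & (s_2-s)^2 & 0
\end{array}
$$
The function $W$ is non-negative and has a Lipschitz derivative. On each of the four intervals one checks that
\begin{equation}\label{Wid}
W+\gamma W'+\gamma^2=0,\qquad|W'/2+\gamma|\le\delta .
\end{equation}
For $w>0$ the inequality $W(s)\le w$ is equivalent to $s\ge\Sigma(\delta,w)$, where
$$
\Sigma(\delta,w)=\begin{cases}1+\ln(1+\delta)-\sqrt w,&w\le1,\\ \ln\frac{2(1+\delta)}{1+w},&1\le w\le1+2\delta,\\ 1+\delta-\sqrt{w+\delta^2},&w\ge1+2\delta .\end{cases}
$$
The function $\Sigma$ is continuous in $(\delta,w)$.

\begin{lemma}\label{pair}
For any $R\ge0$ and $\delta,\varepsilon>0$ there exist $L\ge1$, functions $\varphi,\omega:\mathbb{R}\to\mathbb{R}$ and a function $F:\mathbb{R}^2\to\mathbb{R}$ with the following properties. The functions $\varphi$ and $F$ are $L$-smooth, have minimal value $0$ and satisfy \eqref{PL} with $\mu=1$. The function $\varphi$ is convex, its set of minimizers is $[0,\infty)$, and $\varphi(-R)=R^2/2$. For all $s\in\mathbb{R}$,
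$$
|\varphi'(s)-\omega(s)|\le1,\qquad\|\nabla F(s,0)-(\omega(s),0)\|\le\delta+\varepsilon,\qquad2F(s,0)\ge\delta^2+W(s).
$$
\end{lemma}

\begin{proof}
\emph{Step 1: a function with the PL-condition.} Let $a=\sqrt{\delta^2+W}$. This function is positive, is affine outside $[0,s_2]$ and has a Lipschitz derivative. By \eqref{Wid}, $(W'/2)^2=W+(W'/2+\gamma)^2\le a^2$, so $|a'|\le1$. The function $\xi_0=\sqrt{1-(a')^2}$ is continuous, equals $0$ for $s\le0$ and equals $1$ for $s\ge s_2$. Again by \eqref{Wid},
\begin{equation}\label{errid}
\|a\cdot(a',\xi_0)+(\gamma,0)\|^2=\delta^2+W+\gamma W'+\gamma^2=\delta^2 .
\end{equation}

Choose $\eta\in(0,1/2)$ so small that $\alpha=(1-2\eta)^{-2}$ satisfies $a(-R)(\alpha-1+\alpha\eta)\le\varepsilon$. Choose a $C^2$ function $\xi:\mathbb{R}\to[0,1]$ such that $|\xi-\xi_0|\le\eta$ everywhere and $\xi=\xi_0$ outside $(0,s_2)$. Let $X(z)=\beta\tanh(z/\beta)$, where $\beta>0$ and $\beta\max|\xi'|\le\eta$. Put
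$$
\rho(s,z)=a(s)+z-(1-\xi(s))X(z),\qquad P=\frac\alpha2\rho_+^2 .
$$
Then $\partial_s\rho=a'+\xi'X$ and $\partial_z\rho=1-(1-\xi)X'\ge\xi\ge0$. Hence $\|\nabla\rho\|\ge\|(a',\xi_0)\|-2\eta=1-2\eta$, which gives
\begin{equation}\label{PPL}
\|\nabla P\|^2\ge2P\quad\text{on }\mathbb{R}^2 .
\end{equation}
On the axis $z=0$ we have $P=\alpha a^2/2$ and $\nabla P=\alpha a\cdot(a',\xi)$.

\emph{Step 2: global smoothness.} Let $\pi$ be a non-decreasing $C^2$ function that equals $t$ for $t\le R+1$ and is constant for $t\ge R+2$. Put $\widetilde P(s,z)=P(-\pi(-s),\pi(z))$. The gradient $\nabla\rho$ is bounded and Lipschitz. On the quadrant $\{s\ge-\max\pi,\ z\le\max\pi\}$ the function $\rho_+$ is bounded. Therefore $0\le2\widetilde P\le B$ and $\widetilde P$ is $L_0$-smooth for some constants $B$ and $L_0$. Moreover, $\partial_z\widetilde P\ge0$ everywhere. We also have $\partial_s\widetilde P\le0$ for $s\le0$, because $\partial_s\rho=-1$ on this half-plane.

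Take $M\ge L_0+1$ with $M^2-M\ge B$, and define
$$
F=\widetilde P+\frac M2d^2,\qquad d(s,z)=\sqrt{(-s-R)_+^2+(z-R)_+^2}.
$$
This function is $L$-smooth with $L=L_0+M$. It is non-negative and vanishes at $(0,z)$ for large negative $z$. The signs of the partial derivatives show that $\langle\nabla\widetilde P,\nabla(d^2)\rangle\ge0$, so
$$
\|\nabla F\|^2\ge\|\nabla\widetilde P\|^2+M^2d^2 .
$$
On the open set $\{d<1\}$ we have $\widetilde P=P$, and \eqref{PPL} yields $\|\nabla F\|^2\ge2F$. If $d\ge1$, then $M^2d^2\ge B+Md^2\ge2F$. Thus $F$ satisfies \eqref{PL} with $\mu=1$.

\emph{Step 3: the values on the axis.} Let $\Phi(s)=F(s,0)$. For $s\ge-R$ we have $2\Phi=\alpha a^2\ge\delta^2+W$. The function $\Phi$ is $1$-strongly convex on $(-\infty,0]$, since $\Phi''=\alpha$ on $(-R,0)$ and $\Phi''\ge M-L_0\ge1$ almost everywhere on $(-\infty,-R)$. Also $\Phi(0)=\alpha(1+\delta)^2/2$ and $\Phi'(0)=-\alpha(1+\delta)$. Hence $2\Phi(s)\ge(1+\delta-s)^2=\delta^2+W(s)$ for all $s\le0$.

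\emph{Step 4: the common inexact gradient.} Define $\varphi$ and $\omega$ by $\varphi(0)=0$ and
\begin{align*}
\varphi'(s)&=\min\{s,0\}, & \omega(s)&=-\gamma(s) && \text{for }s\ge-R,\\
\varphi'(s)&=-R+\Phi'(s)-\Phi'(-R), & \omega(s)&=\varphi'(s)-1 && \text{for }s\le-R .
\end{align*}
The two definitions agree at $-R$. We have $\varphi(-R)=R^2/2$ and $|\varphi'-\omega|\le1$. The function $\varphi$ is $L$-smooth, vanishes on $[0,\infty)$ and is $1$-strongly convex on $(-\infty,0]$. So it is convex and satisfies \eqref{PL} with $\mu=1$.

For $s\ge-R$, the vector $\nabla F(s,0)=\alpha a\cdot(a',\xi)$ differs from $a\cdot(a',\xi_0)$ by at most $a(-R)(\alpha-1+\alpha\eta)\le\varepsilon$. Together with \eqref{errid} this gives $\|\nabla F(s,0)-(\omega(s),0)\|\le\delta+\varepsilon$. For $s\le-R$ we have $\partial_zF(s,0)=0$, because $\xi=0$ on $(-\infty,0]$, and the difference $\Phi'-\omega$ is constant. So the error there is the same as at $s=-R$.
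\end{proof}

We now hide the second variable of $F$ in a direction orthogonal to all queries, as in the resisting oracle technique of Nemirovsky and Yudin \cite{NY}. Consider an $A$-accurate method, and put $\Delta_1=\delta+\varepsilon$. If the method receives the noise level, take $\varepsilon\in(0,1)$ and $\delta=1-\varepsilon$, so that $\Delta_1=1$. Otherwise let $\delta,\varepsilon>0$ be arbitrary. Take $L,\varphi,\omega,F$ from Lemma~\ref{pair}, and put $R_1=\sqrt{2F(-R,0)}$. Choose an integer
$$
k\ge\max\{N(L,1,1,R),\,N(L,1,\Delta_1,R_1)\},
$$
and let $n=k+3$ and $x_0=-Re_1$.

Run the method for $k$ evaluations on $f_0(x)=\varphi(x^{(1)})$ with the inexact gradient $\omega(x^{(1)})e_1$. This is an instance with parameters $(L,1,1,R)$. There is a unit vector $u$ orthogonal to $e_1$, to the $k$ query points and to $\widehat x_k$.

Let $f_1(x)=F(x^{(1)},\langle u,x\rangle)$. Let its inexact gradient be $\omega(x^{(1)})e_1$ on the hyperplane $u^\perp$ and $\nabla f_1(x)$ elsewhere. By Lemma~\ref{pair}, this is an instance with parameters $(L,1,\Delta_1,R_1)$. On it the method receives the same input and, by induction, the same $k$ answers, so it names the same $\widehat x_k$. Its accuracy on $f_1$ gives $\delta^2+W(\widehat x_k^{(1)})\le2A\Delta_1^2$. Returning to $f_0$, we conclude that
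$$
\mathcal D(1,1,R)\ge R+\widehat x_k^{(1)}\ge R+\Sigma\big(\delta,\,2A\Delta_1^2-\delta^2\big).
$$

Let $\varepsilon\to0$. If the method receives the noise level, we obtain
$$
\mathcal D(1,1,R)\ge R+\Sigma(1,b^2)=R+E_1(A).
$$
If it does not, then for every $0<\delta\le1/b$ we obtain
$$
\mathcal D(1,1,R)\ge R+\Sigma(\delta,b^2\delta^2)=R+1+\ln(1+\delta)-b\delta .
$$
For $A<1$ we take $\delta=1/b-1$, and for $A\ge1$ we let $\delta\to0$. In both cases the bound is $R+E_2(A)$. \qed

\section{The proof of Proposition \ref{nomu}}\label{appnomu}

While $g_k>\tau\Delta$, we have $\langle\nabla f(x_k),\tg(x_k)\rangle\ge g_k^2-\Delta g_k\ge(1-1/\tau)g_k^2$. Smoothness then gives $r_{k+1}^2\le r_k^2-2\mu h\sigma g_k^2$, and in particular $r_k>r_{k+1}\ge0$. Since $r_k\le2g_k$ and $r_k+\Delta\le3g_k$, we get
$$
r_k-r_{k+1}\ge\frac{\mu h\sigma g_k^2}{r_k}\ge\frac{\mu\sigma}{2}hg_k\ge\frac{\mu h\sigma}{6}(r_k+\Delta).
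$$
Summation shows that $h\sum_{k<N}g_k\le2R/\sigma$. The last inequality gives $\Delta\le(1-\mu h\sigma/6)^k(r_0+\Delta)$ for all $k\le N$, which bounds $N$. At the output, $r_N\le(1+\tau)\Delta$. This proves the first statement.

For the other statements take $n=1$, $L=1$, $x_0=0$ and $f_0(s)=\frac12(-s)_+^2$. This function satisfies \eqref{PL} with $\mu=1$, and $R=0$. For $M\ge2$ put $\chi(s)=\min\{1,(1-s/M)_+\}$, and define $f_M$ by $f_M'=f_0'-2\chi$ and $f_M(M)=0$. The function $f_M$ is $1$-smooth, vanishes on $[M,\infty)$ and is $(2/M)$-strongly convex on $(-\infty,M]$. So it satisfies \eqref{PL} with $\mu=2/M$, and $f_M(s)\ge(M-s)_+^2/M$.

The field $f_0'-\chi$ satisfies \eqref{noise} with $\Delta=1$ for both functions. A method that does not receive $\mu$ produces the same outputs on these two instances. Let $D=\mathcal D(1,1,0)$ and $M>\max\{D,2\}$. For large $k$ we have $|\widehat x_k|\le D$, and therefore
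$$
\frac{(M-D)^2}{M}\le f_M(\widehat x_k)\le\frac{AM}{2}.
$$
Letting $M\to\infty$, we get $A\ge2$.

Finally, the field $f_M'$ satisfies \eqref{noise} for $f_0$ with $\Delta=2$, and for $f_M$ with every $\Delta>0$. Suppose that a method receives neither $\mu$ nor $\Delta$, and that $D=\mathcal D(1,2,0)$ is finite. For $M>\max\{D,2\}$ the same argument gives $(M-D)^2/M\le A\Delta^2M/2$ for every $\Delta>0$, which is impossible. \qed

\end{document}
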